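# The Roundoff Floor of Mixed Precision Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision solvers for neural ordinary differential equations evaluate the network in a low precision with unit roundoff $u$ and accumulate in a high precision with unit roundoff $u_{\rm H}$. For step size $h$, their roundoff error is $O(u+u_{\rm H}/h)$, and the first term is usually regarded as a floor. This paper shows that the height of the floor depends on the scale factors applied before the casts. With powers of two, the order $u$ is attained. With one randomly chosen factor per layer, held fixed throughout the computation, the root mean square error of states, adjoints, and gradients is $O(u\sqrt{h+u}+u_{\rm H}/h)$ up to logarithms. This holds for smooth networks with given low-precision weights whose activations have simple turning points in time. All rounding is to nearest, and no statistical model of rounding errors is assumed. We prove that the resulting floor $u^{3/2}$ is sharp up to logarithms. If the scale factors follow a geometric progression in time, the exponent rises to $2$, even when the rounding of the weights is included.

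## 1. Introduction

Low-precision arithmetic reduces the time and memory needed to train deep networks. Continuous-time models are a natural target because they evaluate the same network many times. They are also a delicate one, since each evaluation adds an error to the state.

Celledoni, Owren, Ruthotto, and Yang [3] address this by evaluating the network in low precision and accumulating states, adjoints, and gradients in high precision. They prove that all three have roundoff error $O(u+u_{\rm H}/h)$, and they identify the first term as an obstacle to 8-bit formats. Their scheme rescales the adjoint to fit the low-precision range. The scale factor is restricted to powers of two so that it leaves significands unchanged.

We ask whether the term $O(u)$ is really a floor, and whether powers of two are the right scale factors. The accumulator averages many rounding errors, so one may hope for cancellation. However, these errors are deterministic, they repeat while the rounded state stays the same, and each one changes the inputs of later roundings.

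The main contributions are:

1. **A floor of order $u^{3/2}$.** With one generic scale factor per layer, the low-precision error is $O(u\sqrt{h+u})$ up to logarithms. More generally, it is controlled by the times that the exact activations spend in intervals of length $u$ (Theorem 4.2).
2. **Matching lower bounds.** A generic turning point of the trajectory causes an error of order $u^{3/2}$, however small the step size (Theorem 5.1). The term $u\sqrt h$ is also necessary (Example 5.2).
3. **The role of powers of two.** With these factors, the error can be of order $u$ for every step size (Example 3.1). For a fixed analytic problem and small steps, this requires an integer relation among the activations (Proposition A.1).
4. **Rotating scale factors.** Two random numbers per layer give $O(u\sqrt h+u^2)$ up to logarithms, with no condition on turning points (Theorem 4.2).

Section 2 reviews earlier work, and Section 3 describes the scheme. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses limitations. Appendix A treats prescribed scale factors.

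## 2. Background

**Notation.** The low-precision format is binary with a $p$-bit significand, so $u=2^{-p}$. We ignore overflow and underflow. Let $Q$ denote rounding to nearest with ties to even. The cast with scale factor $s>0$ is

$$Q_s(z)=Q(sz)/s .$$

It is nondecreasing and satisfies $|Q_s(z)-z|\le u|z|$ and $Q_{2s}=Q_s$. Casts and inequalities act componentwise, and $\|\cdot\|$ is the infinity norm. We write $\mathrm e(x)=\exp(2\pi\mathrm i x)$. Computed quantities carry a tilde.

**Mixed precision time integration.** The scheme in [3] adapts the training principles of [12] to neural ODEs. Error bounds of order $u$ for low-precision right-hand sides also appear in [6] and [1]. Croci and Rosilho de Souza [6] remove the floor by evaluating some stages in high precision. Soltanalian [16] cancels the quantization error of the increment by carrying a residual between steps. Our scheme uses neither device. Per-tensor scale factors are common in 8-bit arithmetic [13], where they serve to control the range.

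**Cancellation of rounding errors.** Square-root laws usually rest on a statistical model [8, 9, 14] or on stochastic rounding [4, 5]. Huskey and Hartree [10] observed that numerical integration can produce long runs of correlated errors. Rigorous equidistribution results are known for quadrature sums [15] and for quantized linear systems [18]. The law of a single error under a logarithmically uniform significand is classical [7].

Our difficulty is the joint behavior of many errors that share one scale factor and feed back through a nonlinear network. Averaging over the position of a grid is an idea from lattice point theory [11]. We combine it with an enclosure in the style of interval arithmetic.

**Exponential sums.** We use two estimates of van der Corput [17, Lemma 4.8 and Theorem 5.9]. Let $F$ be real and twice differentiable on $[a,b]$. If $F'$ is monotone and $|F'|\le 3/4$, then

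$$\sum_{a<n\le b}\mathrm e(F(n))=\int_a^b \mathrm e(F(x))\,dx+O(1). \tag{2.1}$$

If $0<\lambda\le |F''|\le4\lambda$, then

$$\sum_{a<n\le b}\mathrm e(F(n))=O\big((b-a+1)\lambda^{1/2}+\lambda^{-1/2}\big). \tag{2.2}$$

The implied constants are absolute.

## 3. Mixed Precision Training with Scaled Casts

Consider $y'=f(t,y,\theta)$ on $[0,T]$ with terminal cost $\mathcal C$. Running costs can be appended to the state. Let $h=T/N\le1$ and $t_i=ih$. An explicit one-step method, its adjoint, and its weight gradient are

$$y_{i+1}=y_i+h\Phi_i(y_i),\qquad a_i=a_{i+1}+hD_y\Phi_i(y_i)^\top a_{i+1},\qquad g=h\sum_{i<N}D_\theta\Phi_i(y_i)^\top a_{i+1},$$

with $a_N=\nabla\mathcal C(y_N)$.

We treat both sweeps as one recursion of $2N$ steps for $x=(y,\alpha,g)$, starting from $(y_0,0,0)$. Step $i$ works on time interval number $\pi(i)=\min(i,2N-1-i)$. In the first $N$ steps only $y$ changes. In the last $N$ steps $y$ stays at $y_N$, the adjoint is $\nabla\mathcal C(y)+\alpha$, and the stored state is obtained from $x_{\pi(i)}$.

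We call each tensor that is cast to low precision a *layer*, and number the layers $1,\dots,L$ in order of evaluation. The exact recursion has the form

$$v_i^0=(x_i,x_{\pi(i)}),\qquad v_i^\ell=\phi_i^\ell(v_i^0,\dots,v_i^{\ell-1})\quad(1\le\ell\le L+1),\qquad x_{i+1}=x_i+hv_i^{L+1}.$$

Different Runge–Kutta stages count as different layers. A backward step recomputes the forward layers, including the cast of the stored state. Its other layers are numbered after these and are zero during the forward sweep.

**Algorithm 3.1 (Forward and backward pass with scaled casts).** Set $\tilde x_0=x_0$. For $i=0,\dots,2N-1$:

1. Set $\tilde v_i^0=(\tilde x_i,\tilde x_{\pi(i)})$.
2. For $\ell=1,\dots,L$, set $\tilde v_i^\ell=Q_{s_\ell}\big(\phi_i^\ell(\tilde v_i^0,\dots,\tilde v_i^{\ell-1})+\xi_i^\ell\big)$.
3. Set $\tilde v_i^{L+1}=\phi_i^{L+1}(\tilde v_i^0,\dots,\tilde v_i^{L})+\xi_i^{L+1}$.
4. Set $\tilde x_{i+1}=\tilde x_i+h\tilde v_i^{L+1}+\xi_i$.

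The terms $\xi$ represent high-precision errors and may be adversarial. They also absorb the rounding of $s_\ell$ to high precision. Step 2 models kernels that accumulate in high precision and round their output once [2]. The stored low-precision tensor is $s_\ell\tilde v_i^\ell$.

Scale factors that are powers of two have no effect in this model, and we then obtain the scheme of [3] with one adjustment. We evaluate $\nabla\mathcal C$ in high precision at the final accumulator, since casting it once would already cost $u$. For the same reason, we measure the error in the accumulators:

$$\mathcal E=\max_{i\le 2N}\|\tilde x_i-x_i\|.$$

For Lipschitz $\nabla\mathcal C$, this controls all states and adjoints and the gradient.

Let $\sigma_\ell,\omega_\ell$ be independent and uniform on $[0,1)$. We consider two choices:

- **Fixed scales:** $s_\ell=2^{\sigma_\ell}$ in every step.
- **Rotating scales:** $s_\ell=2^{\sigma_\ell+\pi(i)\omega_\ell}$ in step $i$. The exponent may be reduced modulo one.

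These numbers are drawn once and are the only source of randomness.

**Example 3.1 (Powers of two).** Apply forward Euler with exact accumulation to $y'=y+b$, $y(0)=1$, on $[0,1/4]$. Let $p\ge4$, and cast both the state and the sum. The biases $b=1/4$ and $b=1/4+u/2$ are both representable. The computed state stays in $[1,3/2]$, and for both biases

$$Q\big(Q(\tilde y_i)+b\big)=Q(\tilde y_i)+1/4 .$$

The two computed trajectories therefore coincide. The two exact Euler solutions end $\frac u2((1+h)^N-1)\ge u/8$ apart. Thus, for every $h$, one of the two errors is at least $u/16$.

## 4. Roundoff Error Analysis

An activation repeats its rounding error for as long as it stays nearly constant. The following quantity measures this effect.

Let $(v_i)$ be a scalar component of one of the exact layers $1,\dots,L$. For a set $I$ of steps, define the sum of squared dwell times

$$D_v(I)=\sum_{m\in\mathbb Z}\Big(h\,\#\{i\in I:\ v_i\ne0,\ mu\le v_i<(m+1)u\}\Big)^2 .$$

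Over disjoint sets, $D_v$ is superadditive and $\sqrt{D_v}$ is subadditive. The inequality $2ab\le a^2+b^2$ gives, for $A>0$,

$$h^2\,\#\{(i,i')\in I^2:\ v_iv_{i'}\neq0,\ |v_i-v_{i'}|\le Au\}\le(2A+3)D_v(I). \tag{4.1}$$

We set $\mathcal D=h+u+\max_vD_v(\{0,\dots,2N-1\})$.

**Assumption 4.1.** Fix $B\ge1$.

1. **Smoothness and boundedness.** We have $\|v_i^\ell\|\le B$. The first and second derivatives of $\phi_i^\ell$ are bounded by $B$ within distance one of its exact arguments. All terms $\xi$ have norm at most $Bu_{\rm H}$, and $u_{\rm H}\le hu$.
2. **Simple turning points.** On each sweep, each component $(v_i)$ of layers $1,\dots,L$ either vanishes identically or satisfies $|v_{i+1}-v_i-hw(t_i)|\le Bh^2$. Here $w$ is continuous, and $|w(t)|\ge\operatorname{dist}(t,Z)/B$ for a nonempty set $Z$ of at most $B$ points.

For a fixed smooth problem and a consistent method, $w$ is the time derivative of the activation along the continuous solution. The second condition then holds whenever $w$ has only simple zeros.

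Below, the positive constants $c,C$ depend only on $B$, $T$, and the number and sizes of the layers. We take $p$ sufficiently large in terms of these data.

**Theorem 4.2 (Main result).** *Under Assumption 4.1(1), Algorithm 3.1 satisfies the following.*

1. *With fixed scales,*
$$(\mathbb E\,\mathcal E^2)^{1/2}\le C\big(p^2u\sqrt{\mathcal D}+u_{\rm H}/h\big).$$
2. *With fixed scales and Assumption 4.1(2),*
$$(\mathbb E\,\mathcal E^2)^{1/2}\le C\big(p^{5/2}u\sqrt{h+u}+u_{\rm H}/h\big).$$
*If $h$ and $u_{\rm H}$ are prescribed for each $p$, then almost every $(s_1,\dots,s_L)$ gives $\mathcal E\le C(p^3u\sqrt{h+u}+u_{\rm H}/h)$ for all sufficiently large $p$.*
3. *With rotating scales,*
$$(\mathbb E\,\mathcal E^2)^{1/2}\le C\big(p^{3/2}u\sqrt{h+u^2}+u_{\rm H}/h\big).$$

With fixed scales, the bound improves as $h$ decreases until $h\approx u$. It reaches $u^{3/2}$, up to logarithms, if $u_{\rm H}\le u^{5/2}$. The pair `bfloat16`/`float32` satisfies this inequality.

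Constant weights do not satisfy Assumption 4.1(2). In item 2 they are therefore part of the maps $\phi_i^\ell$, and the reference is the network with its stored low-precision weights. In item 3 the weights may be a layer that is recast in each step. The reference is then the network with its master weights.

We first study a single cast. The function $\rho(\sigma)=2^{-\sigma}Q(2^\sigma)-1$ has period one, and for $z\ne0$,

$$Q_{2^\sigma}(z)-z=z\,\rho(\sigma+\log_2|z|). \tag{4.2}$$

**Lemma 4.3 (Spectrum of the rounding error).** *The Fourier coefficients of $\rho$ satisfy*

$$|\hat\rho(0)|\le Cu^2,\qquad |\hat\rho(k)|^2\le C\min\{u^3,\ u^2/|k|,\ 1/k^2\}\quad(k\ne0).$$

*Proof.* Let $M=2^{p-1}$. In $[0,1)$, the function $1+\rho$ jumps by $1/(n+\frac12)$ at $\log_2((n+\frac12)/M)$, for $M\le n<2M$. Between jumps its derivative is $-(1+\rho)\ln2$. Taking Fourier coefficients of its distributional derivative gives

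$$(\ln2+2\pi\mathrm ik)\,\widehat{(1+\rho)}(k)=Z_k:=\sum_{n=M}^{2M-1}(n+\tfrac12)^{-1-2\pi\mathrm ik/\ln2}.$$

This sum is the midpoint rule for $\int_M^{2M}x^{-1-2\pi\mathrm ik/\ln2}\,dx$. The integral equals $\ln2$ for $k=0$ and vanishes otherwise. The quadrature error is $O((1+k^2)/M^2)$, so

$$|\hat\rho(k)|\le C(1+|k|)u^2. \tag{4.3}$$

Now take $F(x)=-k\log_2(x+\frac12)$ on $[M-\frac12,2M-\frac12]$.

If $1\le|k|\le M/2$, then $|F'|\le3/4$. By (2.1) and partial summation, $Z_k$ differs from the vanishing integral by $O(1/M)$. Hence $|\hat\rho(k)|\le Cu/|k|$. Multiplying this by (4.3) gives $|\hat\rho(k)|^2\le Cu^3\le Cu^2/|k|$.

If $|k|>M/2$, apply (2.2) with $\lambda=|k|/(4M^2\ln2)$. The partial sums of $\mathrm e(F(n))$ are $O(|k|^{1/2})$. Partial summation gives $|Z_k|\le Cu|k|^{1/2}$, so $|\hat\rho(k)|^2\le Cu^2/|k|\le Cu^3$.

Finally, $|Z_k|\le1$ gives the third bound. ∎

**Lemma 4.4 (Error of one layer).** *Let $c_i,z_i$, $i\in I$, be deterministic numbers with $|c_i|\le1$ and $|z_i|\le R$. Let $\mathcal N$ be the number of pairs $(i,i')\in I^2$ with $|z_i-z_{i'}|\le2Ru$. For $\sigma$ uniform on $[0,1)$,*

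$$\mathbb E\Big|\sum_{i\in I}c_i\big(Q_{2^\sigma}(z_i)-z_i\big)\Big|^2\le CR^2pu^2\mathcal N .$$

*Proof.* Suppose first that the $z_i$ have one sign and $2^b\le|z_i|<2^{b+1}$ for an integer $b$. Put $\lambda_i=\log_2|z_i|-b$ and $P(k)=\sum_ic_iz_i\,\mathrm e(k\lambda_i)$. By (4.2) and Parseval's identity, the expectation equals $\sum_k|\hat\rho(k)|^2|P(k)|^2$.

For an integer $K\ge1/u$, divide $[0,1)$ into $K$ equal arcs. Let $n_a$ count the $\lambda_i$ in arc $a$. Two indices in the same arc satisfy $|z_i-z_{i'}|\le2Ru$, so $\sum_an_a^2\le\mathcal N$.

Consider the Fejér kernel

$$\mathcal F(x)=\sum_{|k|\le2K}\Big(1-\frac{|k|}{2K}\Big)\mathrm e(kx)=\frac{\sin^2(2\pi Kx)}{2K\sin^2(\pi x)}.$$

If $\lambda_i$ and $\lambda_{i'}$ lie in arcs at cyclic distance $r$, then $\mathcal F(\lambda_i-\lambda_{i'})\le CK/(1+r^2)$. Using $2n_an_{a'}\le n_a^2+n_{a'}^2$, we obtain

$$\sum_{|k|\le K}|P(k)|^2\le2\sum_{i,i'}|z_iz_{i'}|\,\mathcal F(\lambda_i-\lambda_{i'})\le C4^bK\mathcal N .$$

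By Lemma 4.3, the frequencies $|k|\le1/u$ contribute at most $C4^bu^2\mathcal N$. Each further dyadic range $K/2<|k|\le K$ contributes at most $C4^b\mathcal N\min\{u^2,1/K\}$. The total is at most $C4^bpu^2\mathcal N$.

In general, discard the zeros and split the indices by sign and by $b$. The triangle inequality in $L^2$ and $\sum_{2^b\le R}2^b\le2R$ complete the proof. ∎

Lemma 4.4 does not apply directly to the computed activations, because through the state they depend on every scale factor. We remove this dependence by enclosing all trajectories in a deterministic tube. Put $\eta_*=u^2+u_{\rm H}/h$, and note that $\eta_*\le2u$.

**Lemma 4.5 (Enclosure).** *Under Assumption 4.1(1), $\mathcal E\le Cu$ for all scales. Moreover, for each $\eta\in[\eta_*,2u]$ there are at most $C$ sequences*

$$S_n=h\sum_{i<n}c_i\big(Q_{s_\ell}(z_i)-z_i\big),\qquad n\le2N, \tag{4.4}$$

*each attached to a component $(v_i)$ of a layer $\ell\in\{1,\dots,L\}$, such that:*

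1. *the $c_i$ do not depend on the scales, and $|c_i|\le C$;*
2. *the $z_i$ depend only on the scales of layers $1,\dots,\ell-1$, and $|z_i-v_i|\le Cu$;*
3. *if $\max_n|S_n|\le\eta$ for all these sequences, then $\mathcal E\le C\eta$.*

*Proof.* Let $e_i^\ell=\tilde v_i^\ell-v_i^\ell$. As long as the errors are at most one, induction over the layers gives $\|e_i^\ell\|\le C(\|e_i^0\|+u)$. We have $\pi(i)\le i$ and $u_{\rm H}\le hu$, so the discrete Gronwall inequality bounds all state and layer errors by $C_0u$. For small $u$ they therefore never reach one. This proves the first claim.

Let $J_i^{\ell k}$ be the Jacobian of $\phi_i^\ell$ with respect to $v_i^k$, at the exact arguments. By Taylor's theorem,

$$e_i^\ell=Q_{s_\ell}(v_i^\ell+d_i^\ell)-v_i^\ell\quad(1\le\ell\le L),\qquad e_i^{L+1}=d_i^{L+1},$$

where

$$\Big\|d_i^\ell-\sum_{k<\ell}J_i^{\ell k}e_i^k\Big\|\le C_1(u^2+u_{\rm H})\le C_1\eta. \tag{4.5}$$

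Write $J=J_+-J_-$ for the entrywise positive and negative parts. For deterministic radii $\eta_i\ge\eta$, chosen below, set $e_i^{0,\pm}=\pm\eta_i\mathbf 1$ and define

$$
\begin{aligned}
d_i^{\ell,\pm}&=\sum_{k<\ell}\big((J_i^{\ell k})_+e_i^{k,\pm}-(J_i^{\ell k})_-e_i^{k,\mp}\big)\pm C_1\eta_i\mathbf 1,\\
r_i^{\ell,\pm}&=Q_{s_\ell}(v_i^\ell+d_i^{\ell,\pm})-(v_i^\ell+d_i^{\ell,\pm}),\\
e_i^{\ell,\pm}&=d_i^{\ell,\pm}+r_i^{\ell,\pm}.
\end{aligned} \tag{4.6}
$$

The first line is used for $\ell\le L+1$ and the others for $\ell\le L$. Since casts are nondecreasing, (4.5) and induction over the layers show that

$$\|e_i^0\|\le\eta_i\quad\Longrightarrow\quad d_i^{L+1,-}\le e_i^{L+1}\le d_i^{L+1,+}. \tag{4.7}$$

The first and third lines of (4.6) are linear in $\eta_i$ and the vectors $r_i^{\ell,\pm}$. Unrolling them gives

$$d_i^{L+1,\pm}=\eta_ib_i^\pm+\sum_{\ell=1}^L\sum_{\nu\in\{+,-\}}M_i^{\pm,\ell,\nu}r_i^{\ell,\nu}. \tag{4.8}$$

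The vectors $b_i^\pm$ and matrices $M_i^{\pm,\ell,\nu}$ depend only on $C_1$ and the exact Jacobians. They are bounded by a constant $\Lambda$ that does not depend on the radii.

Let $m$ be twice the total number of components in layers $1,\dots,L$. Choose

$$\eta_i=A\eta(1+\Lambda h)^i,\qquad A=m+2BT.$$

Each entry of the matrices in (4.8) defines a sequence (4.4). Its coefficient $c_i$ is that entry, and $z_i$ is the corresponding component of $v_i^\ell+d_i^{\ell,\nu}$. Properties 1 and 2 follow from (4.6) and $\eta_i\le Cu$.

Suppose all these sequences are bounded by $\eta$, and that $\|\tilde x_i-x_i\|\le\eta_i$ for $i<n$. The radii increase, so (4.7) applies to each $i<n$. Summing (4.8) gives

$$\|\tilde x_n-x_n\|\le h\Lambda\sum_{i<n}\eta_i+m\eta+2NBu_{\rm H}\le(\eta_n-A\eta)+A\eta=\eta_n .$$

Induction on $n$ proves property 3. ∎

**Lemma 4.6 (Dwell times).** *Under Assumption 4.1(2), $\mathcal D\le C(h+pu)$.*

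*Proof.* Fix a component and a sweep on which it does not vanish identically. Cut the sweep at the points of $Z$ and at the midpoints between them. By subadditivity of $\sqrt{D_v}$, it suffices to treat one piece.

On this piece, $w$ has constant sign and $\operatorname{dist}(t_i,Z)=|t_i-z|=:\tau_i$ for one $z\in Z$. Discard the $O(1)$ steps with $\tau_i\le2B^2h$, which contribute $O(h)$ to $\sqrt{D_v}$. The remaining increments have one sign and satisfy $|v_{i+1}-v_i|\ge h\tau_i/(2B)$. Summing them gives

$$|v_{i'}-v_i|\ge c(\tau_{i'}-\tau_i)\tau_{i'}\qquad\text{if }\tau_i<\tau_{i'}.$$

For a given $i'$, the number of such $i$ with $|v_{i'}-v_i|\le u$ is at most

$$h^{-1}\min\{\tau_{i'},Cu/\tau_{i'}\}\le\frac{Cu}{h(\tau_{i'}+\sqrt u)}.$$

Adding the diagonal pairs, we find that the piece has

$$D_v\le Ch+Cu\int_0^T\frac{d\tau}{\tau+\sqrt u}\le C(h+pu).\qquad∎$$

We can now prove the main result.

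*Proof of Theorem 4.2.* Fix $\eta\in[\eta_*,2u]$ and one sequence (4.4). Condition on the scales of the earlier layers, so that the $z_i$ are deterministic. Steps with $v_i=0$ have $|z_i|\le Cu$ and contribute $O(u^2)$ in total. Let $S(I)$ be the sum over the other steps in a set $I$.

For fixed scales, Lemma 4.4 and (4.1) give

$$\mathbb E|S(I)|^2\le Cpu^2D_v(I). \tag{4.9}$$

For rotating scales, the numbers $\sigma_\ell+n\omega_\ell$ modulo one are uniform and pairwise independent. Each $n$ is used in two steps. By (4.2) and Lemma 4.3, each rounding error has mean $O(u^2)$. Therefore

$$\mathbb E|S(I)|^2\le Ch^2\big(u^2|I|+u^4|I|^2\big). \tag{4.10}$$

Both right-hand sides are superadditive in $I$.

To control the maximum, we use the Rademacher–Menshov argument. Divide the steps into $2^p$ consecutive, possibly empty, blocks of at most $\lceil2Nu\rceil$ steps. A partial sum within a block is $O(u(h+u))$. A union of initial blocks is a disjoint union of at most $p+1$ dyadic groups of blocks. Thus

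$$\max_n|S_n|^2\le Cu^2(h+u)^2+2(p+1)\sum_{I\text{ dyadic}}|S(I)|^2.$$

Each of the $p+1$ dyadic levels partitions the steps. Hence $\mathbb E\max_n|S_n|^2\le C\Delta^2$, where

$$\Delta^2=p^3u^2\mathcal D\quad\text{(fixed scales)},\qquad\Delta^2=p^2u^2(h+u^2)\quad\text{(rotating scales)}.$$

Lemma 4.5, Chebyshev's inequality, and a union bound give

$$\mathbb P(\mathcal E>C_2\eta)\le C\Delta^2/\eta^2\qquad(\eta\ge\eta_*). \tag{4.11}$$

Since $\mathcal E\le Cu$, we may choose $C_2$ so that the probability vanishes for $\eta\ge2u$. Integrating the tail yields

$$\mathbb E\,\mathcal E^2\le C\eta_*^2+C\Delta^2\int_{\eta_*}^{2u}\frac{d\eta}{\eta}\le C(\eta_*^2+p\Delta^2).$$

This proves items 1 and 3. With Lemma 4.6, it also proves the mean square bound in item 2.

For the almost sure statement, take $\eta=\max\{\eta_*,p\Delta\}$ in (4.11). The failure probabilities are $O(p^{-2})$, so the Borel–Cantelli lemma applies. ∎

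## 5. Lower Bounds

We show that both low-precision terms in Theorem 4.2(2) are necessary. This section concerns the forward sweep with fixed scales.

### 5.1. Turning points

Near a turning point, a state component stays in one rounding cell for a time of order $\sqrt u$. The next theorem shows that the later layers cannot undo the resulting error.

Let $f$ be a fixed $C^2$ vector field, and let $\Phi_i$ come from a consistent explicit Runge–Kutta method. As in [3], let the first layer be the cast of the state, and let all later maps see the state only through that layer. Constants may now also depend on $f$ and its solution.

**Theorem 5.1.** *Suppose that, for some $t_*\in(0,T)$ and some component $k$, the continuous solution satisfies*

$$y_k'(t_*)=0,\qquad y_k(t_*)\ne0,\qquad y_j'(t_*)\ne0\ \ (j\ne k),\qquad\frac{\partial f}{\partial y_k}(t_*,y(t_*))\ne0 .$$

*Under Assumption 4.1(1), there is $c>0$ such that*

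$$\mathbb P\Big(\max_{i\le N}\|\tilde y_i-y_i\|\ge cu^{3/2}\Big)\ge c$$

*for all sufficiently small $u$, all $h\le u$, and all $u_{\rm H}\le hu^{3/2}$.*

*Proof.* Choose a component $q$ with $\partial f_q/\partial y_k\ne0$ at $t_*$. For a small constant $\varepsilon>0$, let

$$I=\{i:|t_i-t_*|\le\varepsilon\sqrt u\},\qquad\tau=h|I|=(2\varepsilon+o(1))\sqrt u .$$

Use the enclosure (4.6) with $\eta=2u^{3/2}$. Let $X$ be component $q$ of $h\sum_{i\in I}d_i^{L+1,-}$. Then $|X|\le C\tau u$.

We first reduce $X$ to the errors $r_i=Q_{s_1}(y_i)-y_i$ of the first layer. For $\ell\ge2$, Lemma 4.3 gives $\mathbb E[r_i^{\ell,\pm}\mid s_1,\dots,s_{\ell-1}]=O(u^2)$.

For $\ell=1$, the vectors $d_i^{1,\pm}$ are deterministic and $O(\eta)$. Each component of $Q_{s_1}(y_i+d_i^{1,\pm})-Q_{s_1}(y_i)$ has constant sign by monotonicity, and mean $O(\eta)$ by Lemma 4.3. Hence $\mathbb E\|r_i^{1,\pm}-r_i\|\le C\eta$.

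In (4.8), the two matrices belonging to layer 1 sum to $D_y\Phi_i(y_i)$. Indeed, with equal upper and lower inputs, the linear recursion reduces to the chain rule. Therefore every event $G$ determined by $s_1$ satisfies

$$\mathbb E[\mathbf 1_GX]=\sum_j\mathbb E\Big[\mathbf 1_G\,h\sum_{i\in I}(D_y\Phi_i)_{qj}\,(r_i)_j\Big]+O(\tau u^{3/2}). \tag{5.1}$$

For $j\ne k$, the sequence $(y_i)_j$ is monotone on $I$, with increments of magnitude at least $ch$. Its pair count in Lemma 4.4 is at most $C|I|u/h$. Its contribution to (5.1) is thus $O(u\sqrt{p\tau u})=o(\tau u)$.

For $j=k$, fix $i_*\in I$ and put $z=(y_{i_*})_k$. On $I$, the increments of $(y_i)_k$ are $O(h(\varepsilon\sqrt u+h))$. For small $\varepsilon$ and $u$, it follows that $|(y_i)_k-z|\le u|z|/16$ throughout $I$.

The gap between the floating-point numbers surrounding $s_1z$ has length at least $us_1|z|$. Let $G$ be the event that the rounding error of $s_1z$ has the sign of $\partial f_q/\partial y_k$, and has magnitude between $1/8$ and $3/8$ of this gap. This selects a quarter of every gap, so $\mathbb P(G)\ge1/8$.

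On $G$, all $(r_i)_k$ with $i\in I$ have that sign and magnitude at least $u|z|/16$. Also, $D_y\Phi_i=D_yf(t_*,y(t_*))+o(1)$ on $I$. Hence (5.1) gives $\mathbb E[\mathbf 1_GX]\ge2c_1\tau u$ for some $c_1>0$. Since $|X|\le C\tau u$, we obtain $\mathbb P(X\ge c_1\tau u)\ge c$.

On this last event, either some state error exceeds $\eta$, or (4.7) holds throughout $I$. In the second case, component $q$ of the error increases across $I$ by at least

$$X-B|I|u_{\rm H}\ge c_1\tau u/2.$$

In both cases the maximal error is at least $cu^{3/2}$. ∎

### 5.2. Coarser steps

**Example 5.2.** Apply forward Euler with exact accumulation to $y'=1+t$ on $[0,1/4]$, casting only the velocity. Let $h=1/n\ge8u$, with $n$ divisible by four. Consider the event

$$s\in[1,3/2],\qquad\frac{sh}{2u}\in\mathbb Z+[h/8,h/4].$$

It has probability at least $ch$, because $sh/(2u)$ ranges over an interval of length at least two.

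On this event, $s(1+t_i)\in[1,2)$, and

$$\frac{s(1+t_i)}{2u}=(n+i)\frac{sh}{2u}$$

has fractional part in $[1/8,5/16]$. Every cast therefore lowers the velocity by at least $u/6$, and the final error is at least $u/24$. It follows that $(\mathbb E\,\mathcal E^2)^{1/2}\ge cu\sqrt h$. The example also shows that the quadratic tail in (4.11) cannot be replaced by an exponential one.

## 6. Discussion

The floor of order $u$ is not forced by low-precision evaluation. It can occur when the rounding grids of successive layers are aligned, as they are for powers of two. Generic fixed scales raise the exponent to $3/2$, and turning points prevent any further gain. Rotating scales raise it to at least $2$. Neither choice needs more network evaluations or a different rounding mode.

These results identify exponents. We have not optimized the logarithms or tracked the dependence on width, depth, and $T$. At 16 bits the logarithmic factors in our bounds exceed the gain, so the practical benefit needs experiments, which we have not carried out. The smoothness assumption also excludes the discontinuous masks in the backward pass of ReLU networks.

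For prescribed scales we prove only $o(u)$, and the exponent $3/2$ appears to be a hard arithmetic question. For example, with unit scales and $y'=1/y$, the cast errors of the velocity are determined by the fractional parts of $2M^2/n$, where $M=2^{p-1}\le n<2M$. Sums of this kind govern the Dirichlet divisor problem.

## Appendix A. Prescribed Scale Factors

We consider the forward sweep with deterministic scales $s_1,\dots,s_L$. The choice $s_\ell=1$ is the scheme of [3].

Suppose that, uniformly in $i$, we have $v_i^\ell=v^\ell(t_i)+O(h)$ and $J_i^{\ell k}=J^{\ell k}(t_i)+o(1)$ as $h\to0$. Here the $v^\ell$ are fixed real analytic functions on $[0,T]$, and the $J^{\ell k}$ are continuous. This holds for forward Euler applied to a fixed analytic network.

**Proposition A.1.** *Let Assumption 4.1(1) hold. Suppose that no nontrivial integer combination of the components of $s_1v^1,\dots,s_Lv^L$ is constant. Then $\max_{i\le N}\|\tilde y_i-y_i\|=o(u)$ as $u\to0$ with $h=o(u)$ and $u_{\rm H}=o(hu)$.*

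In Example 3.1, the relation $v^2-v^1=b$ violates the hypothesis.

*Proof.* Apply Lemma 4.5 with $\eta=\varepsilon u$, where $0<\varepsilon<1$. It suffices to show that each sequence (4.4) is $o(u)$ uniformly in $n$. The error is then eventually at most $C\varepsilon u$, and $\varepsilon$ is arbitrary.

Each component is analytic and nonconstant. For any $\delta>0$, we can therefore cover all but measure $\delta$ of $[0,T]$ by finitely many disjoint closed intervals of length at most $\delta$, on each of which every $|s_\ell v_j^\ell|$ lies strictly between two consecutive powers of two. The uncovered steps and one incomplete interval contribute $O(\delta u)+o(u)$ to (4.4). It remains to show that the sum over each complete interval is $o(u)$.

On such an interval and for small $u$, the cast of component $(\ell,j)$ rounds to the grid $\beta_j^\ell u\mathbb Z$, where $s_\ell\beta_j^\ell$ is a fixed power of two. Choose $t$ uniformly in the interval, put $i=\lfloor t/h\rfloor$, and define the phases

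$$\vartheta_j^\ell=\frac{(v_i^\ell)_j}{\beta_j^\ell u}=\frac{v_j^\ell(t)}{\beta_j^\ell u}+o(1)\pmod1 .$$

Every nontrivial integer combination $H$ of the functions $v_j^\ell/\beta_j^\ell$ is analytic and nonconstant. It therefore maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, $\int\gamma(t)\,\mathrm e(H(t)/u)\,dt\to0$ for every continuous $\gamma$. Thus $(t,\vartheta)$ converges in law to the uniform distribution on the product of the interval and a torus.

Let $\psi(x)=\operatorname{round}(x)-x$. Away from ties, a component of (4.6) satisfies

$$r/u=\beta\,\psi\big(\vartheta+d/(\beta u)\big).$$

Up to $o(1)$, the quantity $d/u$ is a continuous function of $t$ and the normalized rounding errors of earlier layers. In the limit, the current phase is uniform and independent of these variables. Hence $\psi$ is almost surely continuous at its argument and has conditional mean zero.

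Induction over the layers and the continuous mapping theorem now show that the normalized errors converge in law, jointly with $t$, to variables of mean zero given $t$. These variables are uniformly bounded, and the $c_i$ converge uniformly to a continuous function of $t$. Hence $\mathbb E[c_ir/u]\to0$, so the sum over the interval is $o(u)$. ∎
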